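\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\loc}[1]{\mathsf{locTV}^{(#1)}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Th}{\widehat{\mathsf{T}}}
\newcommand{\Ph}{\hat P}
\newcommand{\Pt}{\tilde P}
\newcommand{\pih}{\hat\pi}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\CLpp}{\textsf{Chow-Liu++}}
\newcommand{\LCL}{\textup{\textsc{LayeredChowLiu}}}
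\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Layered Chow-Liu: Optimal Prediction of Every Order\\ in Tree Ising Models with External Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a tree Ising model on $n$ variables so that all of its $k$-variable marginals are accurate in total variation. From $\eps$-accurate pairwise marginals, the \CLpp{} algorithm of Boix-Adser\`a, Bresler and Koehler was shown to achieve error $O(k2^k\eps)$ when there is no external field. They asked for the optimal dependence on $k$ and for an extension to external fields. We give an algorithm that allows arbitrary fields and interaction strengths, runs in time nearly linear in its input, and achieves the optimal error $O(k\eps)$ for all $k$ at once. Given $m$ independent samples, the same algorithm achieves error $O(\sqrt{k\log n/m})$, which we show is the minimax rate for every $2\le k\le n$. It tolerates misspecification and adversarial corruption. Our analysis also determines the minimax rate for tree models over any fixed finite alphabet.
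\end{abstract}

\section{Introduction}

A graphical model is often learned in order to answer queries: a few variables are observed, and the model supplies the posterior of another. When $k-1$ variables are observed, the average error of such posteriors is at most twice the \emph{local total variation}
\[
\loc k(P,Q)=\max_{|S|\le k}\tv(P_S,Q_S),
\]
where $P_S$ is the marginal of $P$ on $S$ \cite{BK}. For small $k$ this loss can be made small with far fewer samples than variables, even when the graph cannot be identified.

For tree Ising models, the two ends of the range of $k$ are understood. At $k=n$ the loss is ordinary total variation, and the Chow-Liu algorithm \cite{CL} reaches error $\eps$ with the optimal $O(n\log n/\eps^2)$ samples \cite{DP21}; see also \cite{BGPV}. At $k=2$, Boix-Adser\`a, Bresler and Koehler \cite{BBK} showed that Chow-Liu is not robust. They designed \CLpp, which turns any $\eps$-accurate estimates of the correlations into a tree model with $\loc2$ error $O(\eps)$.

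Their theorem has two restrictions, and they posed the removal of each as an open problem. First, the model must have no external field, so every variable is a fair coin. This excludes, for example, data in which some items are much more popular than others. Second, the guarantee for larger $k$ is $O(k2^k\eps)$, which corresponds to $O(k^24^k\log n/\eps^2)$ samples. Later work \cite{KDDC} points to a polynomial bound of order $k^6\eps$, still without fields.

\subsection{Our Contribution}

We remove both restrictions with one algorithm, \LCL. It reads only pairwise marginals and does not need to know $k$.

\begin{theorem}[Informal; see Section~\ref{sec:results}]
Let $P$ be a tree Ising model with arbitrary external fields. In time $\tilde O(n^2)$, \LCL{} computes a tree Ising model $\Ph$ with the following guarantees for all $k$.
\begin{enumerate}
\item[(i)] From any $\eps$-accurate pairwise marginals, $\loc k(\Ph,P)\le Ck\eps$.
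\item[(ii)] From the empirical pairwise marginals of $m$ samples, $\loc k(\Ph,P)\le C\sqrt{k\log n/m}$ with high probability.
\end{enumerate}
For $2\le k\le n$, both bounds are optimal up to constants whenever they are less than one, even without external fields.
\end{theorem}

The main theorem of \cite{BBK} is part (i) with $k=2$ and no field, except that their running time is a deterministic $O(n^2)$. Part (ii) says that the sample complexity is $\Theta(k\log n/\eps^2)$ throughout the range between the two known cases.

\subsection{Techniques and Main Ideas}

\paragraph{Challenge 1: Marginals of trees are not trees.}
A set of $k$ variables has hidden branch points, and these differ between the true tree $\T$ and the learned tree $\Th$. Adding the branch points of one tree creates new branch points in the other.

\paragraph{Main Idea 1: A short common factorization.}
A potential argument enlarges any $k$-set to at most $3k$ vertices, ordered so that in both trees each vertex depends on only boundedly many earlier ones. The error is then made up of $O(k)$ local errors. We measure these in a metric that interpolates between Hellinger distance and total variation, so that sampling errors grow like $\sqrt k$ and adversarial errors like $k$.

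\paragraph{Challenge 2: No uniform scale of accuracy.}
With fields, the precision of a correlation coefficient depends on the variances at its endpoints. For the $\sqrt k$ rate, moreover, nearly identical variables must be resolved at scale $(\log n)/m$, well below the typical error in a correlation.

\paragraph{Main Idea 2: Learn conditional independences first.}
We ask only that each separation in $\Th$ be an approximate conditional independence of $P$. Nearly identical variables are joined by a breadth-first layering, and the rest of the tree is a maximum spanning tree. Two competing edges have strongly dependent sampling errors, so they are compared much more accurately than either is estimated.

\paragraph{Challenge 3: Errors accumulate along paths.}
Even on a good tree, copying the estimated marginals onto the edges can make distant pairs inaccurate.

\paragraph{Main Idea 3: Fit all ancestor pairs at once.}
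We describe a binary tree model by two positive numbers per vertex. In these coordinates, accuracy on all ancestor--descendant pairs follows from a system of difference constraints, which is a shortest path problem. We prove that the system is feasible by constructing a solution from the true model.

\subsection{Related work}

\paragraph{Learning for predictions.}
Bresler and Karzand \cite{BK} introduced the problem. They proved the optimal lower bound for $k=2$ and the inequality $\loc k\le k2^k\loc2$ for zero-field tree models, which is the source of the factor $k2^k$ in \cite{BBK}. We take three ideas from \cite{BBK}: treating strong edges by a method other than Chow-Liu, using weak edges to damp errors geometrically, and analyzing an algorithm through a witness built from the true tree.

\paragraph{Comparing tree models.}
Daskalakis and Pan \cite{DP17} showed that two tree models have a common factorization over all $n$ vertices with bounded factors, and that squared Hellinger distance is subadditive over it. Lemma~\ref{lem:order} adapts their alternating construction so that it reaches a prescribed $k$-set in $O(k)$ steps. Kandiros et al.\ \cite{KDDC} compared zero-field \emph{latent} trees with $k$ leaves and diameter $d$, bounding the total variation by $O(dk^5\eps)$, and noted the likely application to local total variation. Our inequality is linear in $k$ and allows fields. It does not imply theirs, since they assume only that the leaf correlations are close.

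\paragraph{Algorithmic ingredients.}
Layering partitions, and the trees built from them, are a standard way to embed graph metrics in trees; see Chepoi et al.\ \cite{CDNRV} and the references there. Fitting logarithmic edge parameters by linear programming is familiar from work on latent trees \cite{CGG,KDDC}. Our running time relies on the shortest path algorithm of \cite{BNW}.

\subsection{Outline}

Section~\ref{sec:prelim} sets up our measures of error, and Section~\ref{sec:results} states the results. Section~\ref{sec:alg} presents the algorithm and reduces its analysis to three propositions, proved in Sections~\ref{sec:k}--\ref{sec:fit}. The lower bounds are in Appendix~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The vertex set is $V$, with $|V|=n\ge2$. We write $\pi(u,v)$ and $\pih(u,v)$ for the paths from $u$ to $v$ in $\T$ and $\Th$, endpoints included. We often use that for any sequence $u=u_0,\dots,u_t=v$, the tree paths between consecutive terms cover the tree path from $u$ to $v$. In a rooted tree, $(u,v)$ is an \emph{ancestor pair} if $u$ is a proper ancestor of $v$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Conditional laws given null events are chosen arbitrarily. Running times count real arithmetic operations, including square roots, logarithms and rounding, at unit cost.

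\subsection{Tree models}

A \emph{tree model} on $\T$ is a law generated by sampling the root and passing values down the edges through arbitrary channels. Over the alphabet $\{0,1\}$, these are the tree Ising models with arbitrary external fields, together with their limits. We call them \emph{binary tree models}.

For a law $P$ on $\{0,1\}^V$ put $\sigma_u^2=\Var X_u$, $p_u=\min_iP_u(i)$, and
\[
\kappa_{uv}=|\Cov(X_u,X_v)|,\qquad r_{uv}=\frac{\kappa_{uv}}{\sigma_u\sigma_v},\qquad h_{uv}=\min\{P(X_u\ne X_v),P(X_u=X_v)\}.
\]
We set $r_{uu}=1$, and $r_{uv}=0$ if $u\ne v$ and either variable is constant. Then $h$ is a pseudometric, $|p_u-p_v|\le h_{uv}\le p_u+p_v$, and $p_u/2\le\sigma_u^2\le p_u$. The \emph{slope} of the channel from $u$ to $v$ is
\[
\lambda_{u\to v}=|P(X_v=1|X_u=1)-P(X_v=1|X_u=0)|=\kappa_{uv}/\sigma_u^2 .
\]
Slopes are at most $1$. Hence $\kappa_{uv}\le\sigma_u^2$, $\sigma_v\ge r_{uv}\sigma_u$, and $\lambda_{u\to v}\ge r_{uv}^2$.

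By swapping the labels $0$ and $1$ at some vertices, any binary tree model can be made \emph{ferromagnetic}, meaning that all covariances are nonnegative.

\begin{fact}\label{fact:binary}
In a ferromagnetic binary tree model:
\begin{enumerate}
\item[(a)] $r_{uv}\ge r_{uz}r_{zv}$, with equality if $z\in\pi(u,v)$.
\item[(b)] $r_{uv}^2\,P(X_u\ne X_v)\le\sigma_u^2(1-r_{uv}^2)=\EE\Var(X_u|X_v)\le h_{uv}$.
\item[(c)] If $z\in\pi(u,v)$ and $h_{uv}<\sigma_u^2$, then $h_{uz}+h_{zv}\le h_{uv}/r_{uv}^2$.
\end{enumerate}
\end{fact}

\begin{proof}
Conditional expectations given a binary variable are affine. This gives the equalities in (a) and (b), and the inequality in (a) follows by passing through the median of $u,z,v$. Predicting $X_u$ by $X_v$ or $1-X_v$ gives the upper bound in (b). For the lower bound assume $\kappa=\kappa_{uv}>0$, and let $a_i=P_u(i)P_v(1-i)/\kappa\ge1$. Then
\[
P(X_u\ne X_v)=\kappa(a_0+a_1-2)\le\kappa(a_0a_1-1)=\kappa(r_{uv}^{-2}-1),
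\]
and $\kappa\le\sigma_u^2$.

For (c), write $d_{ab}=P(X_a\ne X_b)$. Since $P(X_u=X_v)\ge\Var(X_u+X_v)\ge\sigma_u^2$, we have $h_{uv}=d_{uv}=d_{uz}+d_{zv}-2P(X_u\ne X_z,X_v\ne X_z)$. Given either value of $X_z$, the last two events are independent, and each has probability at most one minus a slope, hence at most $1-r_{uv}^2$. So the subtracted term is at most $(1-r_{uv}^2)(d_{uz}+d_{zv})$.
\end{proof}

\subsection{A metric for two kinds of error}

Fix $\alpha\ge0$ and $\beta>0$ with $\alpha^2\le\beta$. For $s,t\ge0$, and for laws $P,Q$ on a finite set, define
\[
g(s,t)=\frac{|s-t|}{\sqrt{\alpha^2(s+t)+\beta|s-t|}},\qquad \D(P,Q)^2=\sum_xg(P(x),Q(x))^2,
\]
with $g(s,s)=0$. If $\alpha=0$, then $\D^2=2\tv/\beta$. If $\alpha^2=\beta$, then $\D$ is comparable to Hellinger distance divided by $\alpha$.

\begin{fact}\label{fact:D}
\begin{enumerate}
\item[(a)] $g$ and $\D$ are metrics, $g^2$ and $\D^2$ are jointly convex, and $\D$ does not increase when a channel is applied to both laws.
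\item[(b)] $\D^2\le2\tv/\beta$. If $g(s,t)\le M$, then $|s-t|\le2M\alpha\sqrt s+2M^2\beta$ and $|\sqrt s-\sqrt t|\le M\sqrt{2\beta}$.
\item[(c)] Let $P,P'$ be laws of $(W,Y)$ and $Q,Q'$ laws of $(Y,Z)$, with $P_Y=Q_Y$. Then
\[\D(PQ_{Z|Y},P'Q'_{Z|Y})\le\D(P,P')+2\D(Q,Q').\]
\end{enumerate}
\end{fact}

\begin{proof}
(a) For $s<t$ and $x=t-s$, the expression under the root equals both $2\alpha^2s+(\beta+\alpha^2)x$ and $2\alpha^2t+(\beta-\alpha^2)x$. So both $g$ and its denominator are nondecreasing as the interval $[s,t]$ grows. These two facts give the triangle inequality. The function $g^2$ is the perspective of the convex function $y^2/(\alpha^2+\beta|y|)$, evaluated at $(s-t,s+t)$. It is thus convex and homogeneous of degree one, which implies the statement about channels.

(b) The expression under the root is at least $\beta|s-t|$. It is at most $2\alpha^2s+2\beta|s-t|$, and also at most $2\beta\max(s,t)$.

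(c) By (a), $\D(Q,Q_YQ'_{Z|Y})\le\D(Q,Q')+\D(Q'_Y,Q_Y)\le2\D(Q,Q')$. Apply the channel $P_{W|Y}$ to these two laws, and then use $\D(PQ'_{Z|Y},P'Q'_{Z|Y})\le\D(P,P')$.
\end{proof}

\subsection{Approximate conditional independence}

For sets $A,C\subseteq V$ and a vertex $b$, define the \emph{defect}
\[
e_P(A,C|b)=\D(P_{AbC},\,P_{Ab}P_{C|b}),
\]
where $P_{AbC}$ is the law of $(X_A,X_b,X_C)$. We omit the subscript when it is the true model $P$. The defect is symmetric in $A,C$ and monotone under inclusion. By Fact~\ref{fact:D}(c),
\begin{equation}\label{eq:lip}
|e_P(A,C|b)-e_Q(A,C|b)|\le4\D(P_{AbC},Q_{AbC}).
\end{equation}
In particular, for binary variables, moving $a,b,c$ by $O(\beta)$ in the pseudometric $h$ changes $e(a,c|b)$ by $O(1)$.

\begin{definition}
A tree $\Th$ on $V$ is \emph{$M$-faithful} to $P$ if $e(a,c|b)\le M$ whenever $b\in\pih(a,c)$.
\end{definition}

\begin{lemma}[True edges suffice]\label{lem:edge}
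Let $P$ be a tree model on $\T$, let $xy$ be an edge of $\T$, and let $U$ be the side of this edge containing $x$. Then $e(U,V\setminus U|b)\le e(x,y|b)$ for every $b$. Consequently, $\Th$ is $M$-faithful if $e(x,y|b)\le M$ for all edges $xy$ of $\T$ and all $b\in\pih(x,y)$.
\end{lemma}

\begin{proof}
By symmetry assume $b\in U$. Apply to both laws defining $e(x,y|b)$ the channel that samples $X_U$ given $(X_x,X_b)$ and, independently, $X_{V\setminus U}$ given $X_y$. This proves the first claim. If $b\in\pih(a,c)$ and $a\ne c$, then $b\in\pih(x,y)$ for some edge $xy$ of $\pi(a,c)$, which proves the second.
\end{proof}

For binary models the defect can be computed. Define the \emph{signal} of a pair by
\[
J(u,v)=\frac{\kappa_{uv}^2}{\alpha^2\sigma_u^2\sigma_v^2+\beta\kappa_{uv}},
\]
with $J=0$ when $\kappa_{uv}=0$. If $r_{uv}\ge1/2$, then $\alpha^2\sigma_u^2\sigma_v^2\le\beta\kappa_{uv}$ and $\kappa_{uv}\ge\sigma_u^2/4$. Thus
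\begin{equation}\label{eq:J}
J(u,v)\le\frac{\kappa_{uv}}\beta\le\frac{\sigma_u^2}\beta\quad\text{always},\qquad J(u,v)\ge\frac{\sigma_u^2}{8\beta}\quad\text{if }r_{uv}\ge\frac12.
\end{equation}

\begin{lemma}[Defect formula]\label{lem:defect}
In a binary tree model, if $z\in\pi(b,c)$ then $e(z,c|b)^2\asymp(1-r_{zb}^2)J(z,c)$.
\end{lemma}

\begin{proof}
Both sides vanish if $\kappa_{zc}=0$, so assume otherwise. Let $\mu_i$ be the law of $X_c$ given $X_z=i$, and let $\mu_q=(1-q)\mu_0+q\mu_1$. With $q=P(X_z=1|X_b)$, homogeneity gives
\[
e(z,c|b)^2=\EE\big[(1-q)\D(\mu_0,\mu_q)^2+q\D(\mu_1,\mu_q)^2\big].
\]
The bracket is at most $2q(1-q)\D(\mu_0,\mu_1)^2$ by convexity. It is at least half of this by the triangle inequality and Cauchy--Schwarz. Also $\EE\,q(1-q)=\sigma_z^2(1-r_{zb}^2)$.

Let $\lambda=\kappa_{zc}/\sigma_z^2$. For each $j$ we have $|\mu_0(j)-\mu_1(j)|=\lambda$ and $P_c(j)\le\mu_0(j)+\mu_1(j)\le2P_c(j)+\lambda$. Hence $\D(\mu_0,\mu_1)^2\asymp\lambda^2/(\alpha^2\sigma_c^2+\beta\lambda)=J(z,c)/\sigma_z^2$.
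\end{proof}

\section{Results}\label{sec:results}

One deterministic hypothesis covers both sampling error and worst-case error.

\begin{definition}\label{def:acc}
Laws $\Pt_{uv}$ on $\{0,1\}^2$, one for each pair of vertices, are \emph{$(\alpha,\beta)$-accurate} for $P$ if there is a law $R$ on $\{0,1\}^V$ such that
\[
\D(R_S,P_S)\le1\ \text{ for all }|S|\le3,\qquad \tv(\Pt_{uv},R_{uv})\le\beta\ \text{ for all }u\ne v.
\]
\end{definition}

The algorithm is not given $R$, and the $\Pt_{uv}$ need not be consistent with one another.

\begin{theorem}[Guarantee for \LCL]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $P$ be a binary tree model, and let $\alpha^2\le\beta\le1$. Given $\alpha$, $\beta$ and $(\alpha,\beta)$-accurate pairwise marginals, \LCL{} returns a binary tree model $\Ph$ on $V$ such that
\[
\loc k(\Ph,P)\le C(\alpha\sqrt k+\beta k)\qquad\text{for every }k.
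\]
It runs in expected time $O(n^2\log^8n\,\log(2/\beta))$, or deterministically in time $O(n^3)$.
\end{theorem}

For $\beta>1$ the bound is trivial. Taking $\alpha=0$, $\beta=\eps$ and $R=P$ gives our extension of the main theorem of \cite{BBK}.

\begin{corollary}[Worst-case errors]\label{cor:eps}
If $\tv(\Pt_{uv},P_{uv})\le\eps$ for all pairs, then $\loc k(\Ph,P)\le Ck\eps$ for every $k$.
\end{corollary}

\begin{corollary}[Samples]\label{cor:samples}
Let $P$ be a binary tree model, and let $P^0$ be any law with $\loc3(P^0,P)\le\Delta$. Draw $m$ independent samples from $P^0$, and let an adversary replace at most $\eta m$ of them. Given these data, $\Delta+\eta$ and $\delta\le1/2$, the algorithm achieves, with probability at least $1-\delta$ and for every $k$,
\[
\loc k(\Ph,P)\lesssim\sqrt{\frac{k\log(n/\delta)}m}+k(\Delta+\eta).
\]
\end{corollary}

\begin{proof}
Let $R$ be the empirical law of the data, $\Pt_{uv}=R_{uv}$, and $\tau=\log(n/\delta)/m$. By Bernstein's inequality and a union bound, with probability $1-\delta$ we have
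\[
|R_S(x)-P_S(x)|\lesssim\sqrt{\tau P^0_S(x)}+\tau+\Delta+\eta\lesssim\sqrt{\tau P_S(x)}+\tau+\Delta+\eta
\]
for all $|S|\le3$ and all $x$. Note that $g(s,t)^2\le\min\{(s-t)^2/(\alpha^2s),|s-t|/\beta\}$. So the input is accurate with $\alpha^2=C'\tau$ and $\beta=C'(\tau+\Delta+\eta)$ for a large constant $C'$. Finally, $k\tau\le\sqrt{k\tau}$ unless the claim is trivial.
\end{proof}

The analysis also gives inequalities between tree models whose trees may differ.

\begin{theorem}[Comparison]\label{thm:compare}
Let $P,Q$ be tree models on $V$. For every $k$:
\begin{enumerate}
\item[(i)] over the binary alphabet, $\loc k(P,Q)\lesssim k\,\loc2(P,Q)$;
\item[(ii)] over any finite alphabet, $\loc k(P,Q)\lesssim k\,\loc3(P,Q)$.
\end{enumerate}
Moreover, over an alphabet of size $q$, there is an estimator (not claimed to be efficient) that, from $m$ samples of $P$, achieves $\loc k$ error $O_q(\sqrt{k\log(n/\delta)/m})$ for all $k$ with probability $1-\delta$.
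\end{theorem}

By (i), \CLpp{} itself has error $O(k\eps)$ on zero-field models. The next theorem shows that the rates above cannot be improved.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,n_0>0$ such that the following hold for $n\ge n_0$ and $2\le k\le n$, already for zero-field tree Ising models.
\begin{enumerate}
\item[(i)] No algorithm given $\eps$-accurate pairwise marginals can guarantee $\loc k$ error below $c\min\{1,k\eps\}$.
\item[(ii)] Every estimator given $m$ samples has, for some model, $\loc k$ error at least $c\min\{1,\sqrt{k\log n/m}\}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\section{Algorithm}\label{sec:alg}

\subsection{Overview}

Let $\Pt_v$ be the marginal of any one input pair containing $v$. The quantities $\tilde p_v$, $\tilde h_{uv}$, $\tilde r_{uv}$ and $\tilde J(u,v)$ are computed from $\Pt_v$ and $\Pt_{uv}$. By Fact~\ref{fact:D}, these laws are within distance $1+\sqrt2<3$ of $P_v$ and $P_{uv}$ in $\D$. Let $K$ be a sufficiently large absolute constant.

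The \emph{layering forest} of a graph $G$ is defined as follows. Choose a root in each component, and let the \emph{level} of a vertex be its distance from that root. Two vertices of level $j\ge1$ are in the same \emph{cell} if some path joins them using only levels $\ge j$. For each cell, choose one vertex of level $j-1$ adjacent to the cell, and make it the parent of every vertex in the cell. This gives a tree on each component of $G$. Its edges need not belong to $G$.

\begin{algorithm}[h]\DontPrintSemicolon
\KwIn{$\alpha$, $\beta$, and $(\alpha,\beta)$-accurate marginals $\Pt_{uv}$}
\KwOut{A binary tree model $\Ph$}
Call $v$ \emph{heavy} if $\tilde p_v\ge K^2\beta$, and \emph{light} otherwise. Let $G$ be the graph on the heavy vertices that joins $u\ne v$ when $\tilde h_{uv}\le K\beta$.\;
Let $F$ be the layering forest of $G$.\;
Give weight $2$ to the edges of $F$. Give any other pair $uv$ weight $\tilde r_{uv}$ if $\tilde J(u,v)\ge K$, and weight $0$ otherwise.\;
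Let $\Th$ be a maximum spanning tree for these weights, rooted arbitrarily.\;
Return the model on $\Th$ obtained from the difference constraints of Section~\ref{ssec:constraints}.\;
\caption{\LCL}
\end{algorithm}

The cells are found in time $O(n^2)$ by inserting the levels from the deepest one upward and merging components. With Prim's algorithm, the first four steps therefore take time $O(n^2)$.

\subsection{Proof of correctness}

The analysis consists of three propositions. The first holds over any finite alphabet.

\begin{proposition}\label{prop:k}
Let $P$ be a tree model, and let the rooted tree $\Th$ be $M$-faithful to $P$. Let $Q$ be a tree model on $\Th$ with $\D(P_{uv},Q_{uv})\le M$ for all ancestor pairs. Then $\loc k(P,Q)\le C_M(\alpha\sqrt k+\beta k)$ for all $k$, where $C_M$ depends only on $M$.
\end{proposition}

\begin{proposition}\label{prop:tree}
In the setting of Theorem~\ref{thm:main}, the tree $\Th$ is $O(1)$-faithful to $P$.
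\end{proposition}

\begin{proposition}\label{prop:fit}
In the same setting, given an $O(1)$-faithful rooted tree $\Th$, the last step finds a model $\Ph$ on $\Th$ with $\D(\Ph_{uv},P_{uv})=O(1)$ for all ancestor pairs, within the stated time.
\end{proposition}

Theorem~\ref{thm:main} follows by applying Proposition~\ref{prop:k} to the tree and the model supplied by the other two.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
For (i), take any $\eps>\loc2(P,Q)$. The pairwise marginals of $P$ are $\eps$-accurate for both models. By Corollary~\ref{cor:eps}, the output on this input is within $Ck\eps$ of both.

Next suppose $\D(P_S,Q_S)\le2$ for all $|S|\le3$. By \eqref{eq:lip}, the tree of $Q$ is $8$-faithful to $P$, so Proposition~\ref{prop:k} applies. Taking $\alpha=0$ and any $\beta>\loc3(P,Q)$ gives (ii).

For the estimator, take $\alpha^2=\beta=C_q\log(n/\delta)/m$. Output any tree model whose marginals of order at most $3$ are within $\D$-distance $1$ of the empirical ones. As in Corollary~\ref{cor:samples}, $P$ is such a model with probability $1-\delta$, and then the previous paragraph applies.
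\end{proof}

\section{A common factorization: handling large $k$}\label{sec:k}

We prove Proposition~\ref{prop:k}. Let $\T$ be the tree of $P$.

\subsection{Sets of bounded size}

\begin{lemma}\label{lem:small}
Under the hypotheses of Proposition~\ref{prop:k}, $\D(P_S,Q_S)\lesssim M|S|^2$ for every $S$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:setdefect}
e(v,A|u)\le4M|A|\qquad\text{if $v\ne u$ and $u\in\pih(v,w)$ for all }w\in A.
\end{equation}
Let $B$ be the component of $\Th-u$ containing $v$. For each $w\in A$, the path $\pi(v,w)$ has an edge $xy$ with $x\in B$ and $y\notin B$. Then $u\in\pih(x,y)$. By Lemma~\ref{lem:edge}, the side $U$ of this edge containing $w$ satisfies $e(U,V\setminus U|u)\le M$.

These sides are subtrees of $\T$ rooted at $v$. The maximal ones $U_1,\dots,U_t$ are therefore disjoint, and they cover $A$ and avoid $v$. Splitting them off one at a time shows that the law of $(X_u,X_v,X_{U_1},\dots,X_{U_t})$ is within $tM$ of $P_{uv}\prod_jP_{U_j|u}$. Under the latter law the defect is zero, so \eqref{eq:lip} gives \eqref{eq:setdefect}.

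Now close $S$ under lowest common ancestors in $\Th$, which at most doubles its size. List it as $v_1,v_2,\dots$ with ancestors first. For $i\ge2$, let $u$ be the nearest proper ancestor of $v_i$ in $S$. Then $u\in\pih(v_i,v_j)$ for all $j<i$. By \eqref{eq:setdefect} and Fact~\ref{fact:D}(c), including $v_i$ increases the distance between the marginals of $P$ and $Q$ by at most $4Mi+2M$. Sum over $i$.
\end{proof}

\subsection{Ordering the vertices}

Given a set of chosen vertices, delete them from a tree. The \emph{load} of a remaining component is the number of chosen vertices adjacent to it.

\begin{lemma}\label{lem:order}
Let $\T,\Th$ be trees on $V$ and let $|S|=k$. One can choose distinct vertices $v_1,\dots,v_N$ in sequence, with $N\le3k$ and including all of $S$, so that all loads in both trees are at most $7$ at all times.
\end{lemma}

\begin{proof}
For $t\in\{4,5\}$, let $\Phi_t$ be the sum of $(\text{load}-t)_+$ over the components of both trees. Choosing a vertex replaces one component of each tree, of load $b$ say, by components of loads $b_j+1$ with $\sum_jb_j\le b$. This raises that tree's contribution to $\Phi_t$ by at most $1$. Every component has a weighted centroid, whose choice makes all $b_j\le b/2$.

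Proceed as follows until all of $S$ is chosen. If $\Phi_5=0$, choose a new vertex of $S$. Otherwise perform a \emph{repair}: choose the centroid of a component of load at least $6$.

We claim that $\Phi_5\le2$ throughout, so that loads are at most $7$. A step of the first kind leaves $\Phi_5\le2$ and raises $\Phi_4$ by at most $2$. A repair replaces a load of $6$ or $7$ by loads of at most $4$. Counting its effect on the other tree, it does not raise $\Phi_5$, and it lowers $\Phi_4$ by at least $1$. This proves the claim. Since $\Phi_4$ starts at $0$ and stays nonnegative, there are at most $2k$ repairs.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:k}}

Apply Lemma~\ref{lem:order} to a $k$-set $S$. By the Markov property, under both $P$ and $Q$ the law of $X_{v_i}$ given the earlier variables depends only on the values $y$ of a fixed set of at most $14$ of them. Call these kernels $P_i(x|y)$ and $Q_i(x|y)$. By Lemma~\ref{lem:small}, Fact~\ref{fact:D}(c) and homogeneity,
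\[
\sum_yP(y)\sum_xg\big(P_i(x|y),Q_i(x|y)\big)^2\le B,\qquad B=O(M^2).
\]
Put $d_i=Q_i-P_i$. Call $(x,y)$ \emph{small} if $|d_i|\le(\alpha^2/\beta)P_i$, and \emph{large} otherwise. The denominator of $g^2$ is at most $2\alpha^2P_i+2\beta|d_i|$. So $d_i^2\le4\alpha^2P_i\,g^2$ on small pairs, and $|d_i|\le4\beta g^2$ on large pairs.

Work under $P$. Write the realized value of $d_i/P_i$ as $\xi_i+\zeta_i$, where $\xi_i$ is supported on small pairs and $\zeta_i$ on large pairs. Let $\bar\xi_i$ be the expectation of $\xi_i$ given the past. Since $\sum_xd_i(x|y)=0$, it equals minus the sum of $d_i$ over large pairs. Hence
\[
\EE\xi_i^2\le4\alpha^2B,\qquad\EE|\zeta_i|\le4\beta B,\qquad\EE|\bar\xi_i|\le4\beta B.
\]
The likelihood ratio of the first $i$ variables is $L_i=\prod_{j\le i}(1+\xi_j+\zeta_j)$. Let $\nu$ be the first $i$ with $L_i>2$, or $N$ if there is none. Then $(1-L_N)_+\le|L_\nu-1|$. Moreover $L_\nu-1=\sum_iH_i(\xi_i+\zeta_i)$, where $H_i=L_{i-1}\mathbf 1\{\nu\ge i\}\in[0,2]$ is determined by the past. By orthogonality of martingale differences,
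\[
\tv(P_S,Q_S)\le\EE(1-L_N)_+\le\EE\Big|\sum_iH_i(\xi_i-\bar\xi_i)\Big|+16\beta BN\le4\alpha\sqrt{BN}+16\beta BN.
\]
As $N\le3k$, the proposition follows.\qed

\section{Layering and Chow-Liu: finding the tree}\label{sec:tree}

We prove Proposition~\ref{prop:tree}. Swapping labels affects neither the construction of $\Th$ nor the defects, so we assume that $P$ is ferromagnetic. In this section $o(1)$ tends to zero as $K\to\infty$, uniformly in everything else. Constants in $\lesssim$ do not depend on $K$, while those in $O_K(\cdot)$ may.

\subsection{Nearly identical variables}

By Fact~\ref{fact:D}(b), $\sqrt{\tilde p_v}$ and $\sqrt{\tilde h_{uv}}$ are within $3\sqrt{2\beta}$ of $\sqrt{p_v}$ and $\sqrt{h_{uv}}$. For large $K$ we therefore have:
\begin{enumerate}
\item[(G1)] Heavy vertices have $\sigma_v^2\ge K^2\beta/4$, and light vertices have $p_v\le2K^2\beta$. Distinct heavy vertices with $h_{uv}\le0.6K\beta$ are adjacent in $G$.
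\item[(G2)] If $uv\in G$ and $z\in\pi(u,v)$, then $h_{uz}+h_{zv}\le1.1K\beta$. So if $z$ is heavy, it is within $G$-distance $1$ of $u$ or $v$.
\end{enumerate}
Indeed, an edge of $G$ has $h_{uv}\le(1+o(1))K\beta$. Then $r_{uv}=1-o(1)$ by Fact~\ref{fact:binary}(b), and Fact~\ref{fact:binary}(c) gives (G2).

\begin{lemma}\label{lem:layer}
If $uv\in G$, then $h_{ub}=O_K(\beta)$ for every $b\in\pih(u,v)$.
\end{lemma}

\begin{proof}
We first bound the diameter of a cell. Let $a\ne a'$ lie in a cell of level $j$, in the component with root $o$. Let $z$ be the median of $o,a,a'$ in $\T$.

Consider a heavy vertex $w\in\pi(a,z)$. It lies on both $\pi(a,a')$ and $\pi(o,a)$. Apply (G2) along a $G$-path from $a$ to $a'$ in levels $\ge j$. This shows that $w$ has level at least $j-1$. Apply (G2) along a shortest $G$-path from $o$ to $a$. This puts $w$ within one step of a vertex of that path, and that vertex has level at least $j-2$. So $w$ is within three steps of $a$, and $h_{aw}\le3.3K\beta$.

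If $z$ is heavy, this bounds $h_{az}$. Otherwise let $w'$ be the first light vertex on $\pi(a,z)$ and $w$ its predecessor. The edge $ww'$ lies on the $\T$-path of some edge of $G$, so $h_{ww'}\le2.2K\beta$ by (G2). Then $p_a\le p_{w'}+5.5K\beta$, and $h_{az}\le p_a+p_z\le5K^2\beta$. The same holds for $a'$, so cells have $h$-diameter at most $10K^2\beta$. Every edge of $F$ therefore has $h$-length at most $11K^2\beta$.

Now let $uv\in G$. If $u,v$ have the same level, they share a cell and hence a parent. If $v$ is one level deeper, its parent is either $u$ or in the cell of $u$. In both cases $F$ joins $u$ to $v$ by at most three edges. Since $F$ is a forest whose edges outweigh all others, $F\subseteq\Th$.
\end{proof}

\subsection{Near ties in the spanning tree}

\begin{claim}\label{claim:est}
Let $Q,Q'$ be laws of a binary pair with $\D(Q,Q')\le3$, and suppose that $Q$ has signal $J\ge K$. Then the signed covariance and the four marginal probabilities of $Q'$ are within a factor $1+o(1)$ of those of $Q$. Hence so are $r$ and $J$.
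\end{claim}

\begin{proof}
Let $i,j$ be the less likely values of the two variables under $Q$. Both $Q(i,j)$ and $Q_u(i)Q_v(j)$ are at most $4\sigma_u^2\sigma_v^2+\kappa_{uv}$, and their difference is the covariance up to sign. The products of the marginals of $Q$ and of $Q'$ are within $\D$-distance $6$. By Fact~\ref{fact:D}(b), the covariance changes by
\[
\lesssim\alpha\sqrt{\sigma_u^2\sigma_v^2+\kappa_{uv}}+\beta\le\kappa_{uv}(J^{-1/2}+J^{-1}).
\]
Each marginal probability is at least $K\beta$ by \eqref{eq:J}, so Fact~\ref{fact:D}(b) handles these too.
\end{proof}

The claim gives relative accuracy of order $J^{-1/2}$. The next lemma shows that a wrongly preferred edge is nevertheless off by only $O(1/J)$. It is the only place where the three-variable condition in Definition~\ref{def:acc} is used.

\begin{lemma}\label{lem:tie}
Let $xy$ be an edge of $\T$ with $J=J(x,y)\ge K^3$. Let $x'$ be on the side of $x$ and $y'$ on the side of $y$, with $\tilde J(x',y')\ge K$ and $\tilde r_{x'y'}\ge\tilde r_{xy}$. Then $A=1-r_{xx'}^2$ and $B=1-r_{yy'}^2$ satisfy $A+B\le C_0/J$, where $C_0$ does not depend on $K$.
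\end{lemma}

\begin{proof}
We have $r_{x'y'}=r_{xx'}r_{xy}r_{yy'}$, so Claim~\ref{claim:est} gives $A,B=o(1)$. The pairs $xy$, $x'y$ and $x'y'$ thus have the same variances, covariances and signals up to factors $1+o(1)$. Write $\kappa=\kappa_{xy}$. Let $r^R$ denote correlation under the law $R$ of Definition~\ref{def:acc}. For these three pairs put
\[
\psi(u,v)=\log\frac{r^R_{uv}}{r_{uv}}=\log\frac{\Cov_R(X_u,X_v)}{\kappa_{uv}}-\frac12\sum_i\log\frac{R_u(i)}{P_u(i)}-\frac12\sum_i\log\frac{R_v(i)}{P_v(i)}.
\]
We will show that
\begin{equation}\label{eq:psi}
|\psi(x',y)-\psi(x,y)|\lesssim\sqrt{A/J}+1/J.
\end{equation}
All the ratios are $1+o(1)$ by Claim~\ref{claim:est}, so it suffices to bound the differences of corresponding ratios. Those for the marginal of $y$ cancel. By Fact~\ref{fact:D}(b), any function $f$ of three variables with $|f|\lesssim1$ and $\EE_Pf=0$ satisfies
\begin{equation}\label{eq:bern}
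|\EE_Rf|\lesssim\alpha\sqrt{\EE_Pf^2}+\beta.
\end{equation}

\emph{Covariances.} Let $N=X_{x'}-\EE_P[X_{x'}|X_x]$ and $Y=X_y-\EE_PX_y$. Since $\kappa_{x'y}=\lambda_{x\to x'}\kappa$, the two covariance ratios differ by $\Cov_R(N,Y)/\kappa_{x'y}$. Under $P$, the variables $N,Y$ are independent given $X_x$, so $\EE_PNY=0$. Also $\EE_PN^2=\sigma_{x'}^2A$ and $\EE_P[Y^2|X_x]\le\sigma_y^2+\lambda_{x\to y}$. Hence
\[
\alpha^2\EE_P(NY)^2\lesssim\alpha^2A(\sigma_x^2\sigma_y^2+\kappa)\le A\kappa^2/J.
\]
As $\beta\le\kappa/J$, \eqref{eq:bern} gives $|\EE_RNY|\lesssim\kappa(\sqrt{A/J}+1/J)$. It also gives $|\EE_RY|\lesssim\sigma_y$ and $|\EE_RN|\lesssim\alpha\sigma_x\sqrt A+\beta$, so $|\EE_RN\,\EE_RY|$ obeys the same bound. Dividing by $\kappa_{x'y}\asymp\kappa$ gives the required estimate.

\emph{Marginals.} Fix $i$, and let
\[
f=\mathbf 1\{X_{x'}=i\}-\frac{P_{x'}(i)}{P_x(i)}\mathbf 1\{X_x=i\}.
\]
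The two marginal ratios differ by $\EE_Rf/P_{x'}(i)$. By Fact~\ref{fact:binary}(b), $d=P(X_x\ne X_{x'})\lesssim\sigma_x^2A\le P_x(i)$. Thus $|f|\lesssim1$ and $\EE_Pf^2\le2d+2d^2/P_x(i)\lesssim\sigma_x^2A$. By \eqref{eq:bern}, the difference is $\lesssim(\alpha\sigma_x\sqrt A+\beta)/\sigma_x^2$. This proves \eqref{eq:psi}, because $\alpha^2\le\beta\le\sigma_x^2/J$.

The same argument with $(y,y',x')$ in place of $(x,x',y)$ gives $|\psi(x',y')-\psi(x',y)|\lesssim\sqrt{B/J}+1/J$. Passing from $R_{uv}$ to $\Pt_{uv}$ changes a log-correlation by $\lesssim\beta/\kappa\le1/J$. So $\tilde r_{x'y'}\ge\tilde r_{xy}$ implies
\[
\frac{A+B}2\le\log\frac{r_{xy}}{r_{x'y'}}\lesssim\sqrt{\frac{A+B}J}+\frac1J,
\]
and hence $A+B\lesssim1/J$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}

Call an edge $xy$ of $\T$ \emph{tracked} if every vertex of $\pih(x,y)$ is within $h$-distance $O_K(\beta)$ of $x$ or $y$. Suppose that $J(x,y)\ge K^3$. Then $x$ and $y$ are heavy by \eqref{eq:J} and (G1), and there are two cases.

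\paragraph{Case 1: some edge of $G$ joins the two sides of $xy$.}
By (G2), $x$ and $y$ are within $G$-distance $3$. By Lemma~\ref{lem:layer}, $xy$ is tracked.

\paragraph{Case 2: no edge of $G$ does.}
Then no edge of $F$ does either. The path $\pih(x,y)$ has an edge $x'y'$ joining the two sides. By maximality of $\Th$, its weight is at least that of $xy$, which is $\tilde r_{xy}>0$ by Claim~\ref{claim:est}. So Lemma~\ref{lem:tie} applies to $x'y'$.

Suppose in addition that $r_{xy}\ge1/2$. Then Fact~\ref{fact:binary}(b) and \eqref{eq:J} give
\[
h_{xx'}\le2\sigma_x^2C_0/J(x,y)\le16C_0\beta\le0.6K\beta.
\]
Also $\sigma_{x'}^2\ge K^3\beta/2$, so $x'$ is heavy. Thus $x,x'$ are equal or adjacent in $G$, and likewise $y,y'$. By Lemma~\ref{lem:layer}, $xy$ is tracked.

\paragraph{Conclusion.}
We have shown that every edge of $\T$ with $J\ge K^3$ and $r\ge1/2$ is tracked. By Lemma~\ref{lem:edge}, it remains to bound $e(x,y|b)$ for any edge $xy$ of $\T$ and any $b\in\pih(x,y)$.

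If $J(x,y)\le K^4$, Lemma~\ref{lem:defect} gives $e(x,y|b)\lesssim K^2$. If $xy$ is tracked, then $e(x,y|b)=O_K(1)$ by \eqref{eq:lip}, since $e(x,y|x)=e(x,y|y)=0$.

Otherwise we are in Case 2 with $J(x,y)>K^4$. Each edge of $\pi(x,x')$ and $\pi(y,y')$ has correlation at least $1/2$ and endpoint variances at least $K^4\beta/4$. By \eqref{eq:J} its signal is at least $K^3$, so it is tracked. Since $\pih(x,y)$ is covered by $\pih(x,x')$ and $\pih(y',y)$, the vertex $b$ is within $h$-distance $O_K(\beta)$ of some $w$ on $\pi(x,x')$ or $\pi(y,y')$, say the former. Lemmas~\ref{lem:defect} and~\ref{lem:tie} give
\[
e(x,y|w)^2\lesssim(1-r_{xw}^2)J(x,y)\le(1-r_{xx'}^2)J(x,y)\le C_0.
\]
By \eqref{eq:lip}, $e(x,y|b)=O_K(1)$. Fixing $K$ completes the proof.\qed

\section{Shortest paths: finding the parameters}\label{sec:fit}

We prove Proposition~\ref{prop:fit}, first showing that a good model on $\Th$ exists and then computing one. All implicit constants are absolute.

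\subsection{Existence of a witness}

\begin{lemma}\label{lem:witness}
There is a binary tree model $Q^*$ on $\Th$ with $\D(Q^*_{uv},P_{uv})=O(1)$ for all ancestor pairs.
\end{lemma}

\begin{proof}
We may assume that $P$ is ferromagnetic. Let $\Lambda$ be a large constant, and call $v$ \emph{thin} if $\sigma_v^2\le\Lambda\beta$. Cut every edge of $\Th$ that has $r<1/2$ or a thin endpoint. Call the resulting components \emph{pieces}.

In a piece with top vertex $t$, let $A_v$ be the set of descendants of $v$ in the piece, including $v$. Let $\phi(v)$ be the lowest common ancestor of $A_v$ in the \emph{true} tree $\T$ rooted at $t$. A thin vertex is a piece by itself, and so has $\phi(v)=v$.

\emph{Step 1: $\phi$ moves vertices very little.} We claim that
\begin{equation}\label{eq:phi}
r_{v\phi(v)}\ge0.9,\qquad P(X_v\ne X_{\phi(v)})=O(\beta).
\end{equation}
Suppose $z=\phi(v)\ne v$, and let $B$ be the component of $\T-z$ containing $v$. Then $t\notin B$, and some $a\in A_v$ is not in $B$. Walk in $\Th$ from $v$ up to $t$, and from $v$ down to $a$. Let $c_1,c_2$ be the first vertices outside $B$ on these walks.

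Each $c_i$ is joined to a vertex of $B$ by an uncut edge, whose $\T$-path contains $z$. So $r_{zc_i}\ge1/2$ and $\sigma_z^2\ge\Lambda\beta/4$. Since $v\in\pih(c_1,c_2)$, we have $v\in\pih(z,c_i)$ for some $i$. Faithfulness gives $e(z,c_i|v)=O(1)$. But $z\in\pi(v,c_i)$, so Lemma~\ref{lem:defect} and \eqref{eq:J} give $\sigma_z^2(1-r_{zv}^2)=O(\beta)$, with a constant independent of $\Lambda$. For large $\Lambda$, this and Fact~\ref{fact:binary}(b) prove \eqref{eq:phi}.

\emph{Step 2: the witness.} Put $Y_v=X_{\phi(v)}$. Let $Q^*$ be the model on $\Th$ whose edge marginals are those of $Y$. By \eqref{eq:phi} and \eqref{eq:lip}, $\Th$ is $O(1)$-faithful to the law of $Y$, and it suffices to compare $Q^*$ with that law.

Fix an ancestor pair $(u,v)$. List the first and last vertex of $\pih(u,v)$ in each piece it visits, as $u=v_0,\dots,v_L=v$. The steps alternate between a possibly trivial stretch within a piece and a cut edge. Put $Z_s=Y_{v_s}$. Along a downward path in a piece, $\phi$ moves downward in $\T$ rooted at $t$, so the variables $Y$ form a Markov chain there. Thus, under $Q^*$, the variables at $v_0,\dots,v_L$ form the Markov chain with the same consecutive pair marginals as $Z$.

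\emph{Step 3: errors decay toward the smallest variance.} Choose $\ell$ minimizing $\Var Z_\ell$. We show that $Q^*_{v_0v_\ell}$ is within $O(1)$ of the law of $(Z_0,Z_\ell)$. The same argument applies to $(Z_L,Z_\ell)$. The lemma then follows from faithfulness at $(v_0,v_\ell,v_L)$ and Fact~\ref{fact:D}(c).

Suppose that $\Var Z_\ell\le\Lambda\beta$. The two laws have equal marginals, and $Z_\ell$ is constant except with probability $2\Lambda\beta$. So their total variation is $O(\beta)$, which suffices.

Otherwise no $v_s$ is thin, so each cut edge on the path has $r<1/2$. By \eqref{eq:phi} and Fact~\ref{fact:binary}(a), the corresponding consecutive $Z$'s have correlation at most $0.5/0.81<2/3$. Let $\Gamma_s$ be the channel from $v_s$ to $v_\ell$ under $Q^*$. Its slope is
\[
\lambda_s=\sqrt{\frac{\Var Z_\ell}{\Var Z_s}}\ \prod_{j=s}^{\ell-1}\operatorname{corr}(Z_j,Z_{j+1})\le(2/3)^{\lfloor(\ell-s)/2\rfloor}.
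\]
Let $H_s$ be the law obtained from $(Z_0,Z_s)$ by applying $\Gamma_s$ to the second coordinate. Then $H_0=Q^*_{v_0v_\ell}$, and $H_\ell$ is the law of $(Z_0,Z_\ell)$.

The laws $H_{s-1}$ and $H_s$ are the images under $\Gamma_s$ of two laws with the same first marginal. The distance between those two laws is at most the defect of $Z_0,Z_s$ given $Z_{s-1}$, which is $O(1)$. A binary channel with nonnegative covariance and slope $\lambda_s$ is a mixture of the identity, with weight $\lambda_s$, and a channel that ignores its input. By convexity, $\D(H_{s-1},H_s)=O(\sqrt{\lambda_s})$. These bounds sum to $O(1)$.
\end{proof}

\subsection{Difference constraints}\label{ssec:constraints}

\paragraph{Signs.}
The algorithm first swaps labels, from the root downward, so that $\Pt_{uv}$ has nonnegative covariance on every edge of $\Th$. It undoes the swaps at the end.

Suppose that $Q^*$ then has negative covariance on an edge $uv$. Some mixture of $Q^*_{uv}$ and $\Pt_{uv}$ has zero covariance, and so is a product law. By convexity, $Q^*_{uv}$ is within $O(1)$ of this law, and hence of the product of its own marginals. Replace $Q^*_{uv}$ by that product on every such edge. A pair whose path contains a replaced edge becomes independent, with unchanged marginals. By data processing from any one such edge, its law moves by only $O(1)$. All other pairs are unchanged.

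Finally, mix the root law slightly with the uniform law, and each channel slightly with the identity. We obtain a witness $Q^*$ with strictly positive edge covariances such that, for an absolute constant $M_1$,
\begin{equation}\label{eq:M1}
\D(Q^*_v,\Pt_v)\le M_1,\qquad\D(Q^*_{uv},\Pt_{uv})\le M_1
\end{equation}
for all vertices and all ancestor pairs.

\paragraph{Coordinates.}
For laws $\mu,\nu$ on $\{0,1\}$ and $s=(s_0,s_1)\in[0,1]^2$, define
\[
\Psi_s(\mu,\nu)(i,j)=\mu(i)\big(s_i\mathbf 1\{j=i\}+(1-s_i)\nu(j)\big).
\]
This is the image of $\mu\otimes\nu$ under the channel that overwrites $j$ by $i$ with probability $s_i$. Therefore
\begin{equation}\label{eq:Psi}
\D\big(\Psi_s(\mu,\nu),\Psi_s(\mu',\nu')\big)\le\D(\mu,\mu')+\D(\nu,\nu').
\end{equation}

\begin{claim}\label{claim:coord}
Let $\omega_v(0),\omega_v(1)>0$ be nonincreasing from the root of $\Th$ to its leaves, and let $W_v=\omega_v(0)+\omega_v(1)$. There is a model $Q$ on $\Th$ with $Q_v(i)=\omega_v(i)/W_v$ such that, for every ancestor pair,
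\[
Q_{uv}=\Psi_s(Q_u,Q_v),\qquad s_i=\omega_v(i)/\omega_u(i).
\]
Every binary model on $\Th$ with positive edge covariances has this form.
\end{claim}

\begin{proof}
Consider the table with marginals $Q_u,Q_v$ and covariance
\[
\frac{\omega_v(0)\omega_v(1)}{W_uW_v}=\Var_Q(X_v)\,\frac{W_v}{W_u}.
\]
Its entry at $(i,1-i)$ is $Q_u(i)(1-s_i)Q_v(1-i)$. So it equals $\Psi_s(Q_u,Q_v)$, and it is a probability law exactly when $s_0,s_1\le1$. Use these laws on the edges. The slope from a child $v$ to its parent $u$ is $W_v/W_u$. Slopes multiply along paths, so the covariance formula holds for all ancestor pairs.

Conversely, given $Q$, let $W_v$ be the slope from $v$ to the root, and put $\omega_v(i)=W_vQ_v(i)$. Then the covariance formula holds, and nonnegativity of $Q_{uv}$ forces $s_i\le1$.
\end{proof}

\paragraph{The system.}
The algorithm looks for positive $\omega$ satisfying two families of constraints.
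\begin{enumerate}
\item[(C1)] For all $v$ and $i$: $\ g\big(\omega_v(i)/W_v,\Pt_v(i)\big)\le M_1$.
\item[(C2)] For all ancestor pairs $(u,v)$ and all $i,j$: $\ s_i=\omega_v(i)/\omega_u(i)\le1$ and
\[g\big(\Psi_s(\Pt_u,\Pt_v)(i,j),\Pt_{uv}(i,j)\big)\le3M_1.\]
\end{enumerate}
By Claim~\ref{claim:coord}, \eqref{eq:M1} and \eqref{eq:Psi}, the witness gives a solution. Conversely, let $\Ph$ be the model of any solution. By (C1) and \eqref{eq:Psi}, $\Ph_{uv}$ is within $O(1)$ of $\Psi_s(\Pt_u,\Pt_v)$. By (C2) it is then within $O(1)$ of $\Pt_{uv}$, and hence of $P_{uv}$.

\paragraph{Running time.}
By convexity of $g^2$, (C1) confines $\omega_v(1)/\omega_v(0)$ to an interval, and (C2) confines $\omega_v(i)/\omega_u(i)$ to an interval. The endpoints are found by solving quadratic equations. Round them outward to the set
\[
\{0,\infty\}\cup\big\{(1+\beta)^t:\ t\in\mathbb Z,\ |t|\le\lceil\log_{1+\beta}(1/\beta)\rceil\big\}.
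\]
This preserves feasibility and the constraints $s_i\le1$. It widens the ranges of $s_i$ and $\omega_v(i)/W_v$ by $O(\beta)$, which adds only $O(1)$ to the bounds in (C1) and (C2).

In the variables $\log_{1+\beta}\omega_v(i)$, we now have $O(n^2)$ difference constraints on $2n$ unknowns, with integer bounds of size $O(\beta^{-2})$. A feasible system of this kind is solved by one single-source shortest path computation. Bellman--Ford takes time $O(n^3)$. Alternatively, \cite[Theorem 1.1]{BNW} gives a Las Vegas algorithm for shortest paths on $N$ vertices and $E$ edges with integer weights at least $-W$, where $W\ge2$, in expected time $O(E\log^8N\log W)$. This proves Proposition~\ref{prop:fit}.\qed

\begin{remark}
If $P$ has no external field, the witness has uniform marginals. We may then add the constraints $\omega_v(0)=\omega_v(1)$, so that the output also has no field, as in \cite{BBK}.
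\end{remark}

\section{Discussion}

Two questions are left open. First, Theorems~\ref{thm:compare} and~\ref{thm:lower} determine the minimax rate over every fixed alphabet, but our efficient algorithm is for binary variables. Lemma~\ref{lem:defect} and Claim~\ref{claim:coord} both use that a binary channel has a single slope.

Second, the factor $k$ in Corollary~\ref{cor:eps} is necessary for any algorithm that sees only approximate pairwise marginals. We do not claim that the term $k(\Delta+\eta)$ in Corollary~\ref{cor:samples} is necessary for algorithms that inspect whole samples. It would be interesting to reduce it in polynomial time.

\appendix

\section{Optimal lower bounds for every $k$}\label{app:lower}

We prove Theorem~\ref{thm:lower}, using $\pm1$ spins. The cases $k=2$ and $k=n$ of part (ii) are due to \cite{BK} and \cite{BBK}. Our construction is a variant of the matching construction in the latter.

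\paragraph{Part (i).}
Assume $\eps\le1$. Under $P$, all spins equal one uniform sign. Under $Q$, a uniform center spin is copied to every other vertex with independent flips of probability $\eps/2$. The pairwise marginals of $P$ are $\eps$-accurate for both models. But $\loc k(P,Q)\ge1-(1-\eps/2)^{k-1}\gtrsim\min\{1,k\eps\}$, and any output is at least half this far from one of them.

\paragraph{Part (ii): construction.}
Let $\ell=\lfloor k/2\rfloor$, $N=n-\ell$, and $\theta=c_0\min\{\ell^{-1/2},\sqrt{\log n/m}\}$ for a small constant $c_0$. For $f:[\ell]\to[N]$, define the zero-field model $P_f$ as follows. The spins $Z_1,\dots,Z_N$ are independent and uniform. Given these, $X_1,\dots,X_\ell$ are independent with means $\theta Z_{f(j)}$.

A Hamming ball of radius $\ell/2$ contains at most $2^\ell N^{\ell/2}$ functions. So there is a family $\mathcal F$ of functions, any two differing in at least $\ell/2$ places, with $\log|\mathcal F|\ge\ell\log(\sqrt N/2)\ge(\ell/3)\log n$ for large $n$.

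\paragraph{Part (ii): analysis.}
Fix $f\ne f'$ in $\mathcal F$ and let $t=\ell^{-1/2}$. The statistic $U=\sin(t\sum_jX_jZ_{f(j)})$ involves at most $k$ spins. Write $\cos t+\mathrm i\theta\sin t=\rho e^{\mathrm i\varphi}$. Then $\rho^\ell\ge(1-1/(2\ell))^\ell\ge1/2$, $\varphi\asymp\theta t$, and $\varphi\ell\le1$.

Put $s_j=Z_{f(j)}Z_{f'(j)}$. Conditioning on $Z$ and multiplying characteristic functions gives
\[
\EE_fU=\rho^\ell\sin(\varphi\ell),\qquad\EE_{f'}U=\rho^\ell\,\EE\sin\Big(\varphi\sum_js_j\Big).
\]
The derivative of the sine is at least $\cos1$ on $[-1,1]$, and $\EE s_j=0$ whenever $f(j)\ne f'(j)$. So the two means differ by at least $(\cos1)\varphi\ell/4$. Hence $\loc k(P_f,P_{f'})\gtrsim\theta\sqrt\ell$.

The Kullback--Leibler divergence of $P_f$ from the uniform law is at most $\ell\theta^2$. By Fano's inequality, any rule for identifying a uniformly random $f\in\mathcal F$ from $m$ samples fails with probability at least
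\[
1-\frac{m\ell\theta^2+\log2}{\log|\mathcal F|}\ge\frac12
\]
for small $c_0$ and large $n$. An estimate with error less than half the separation would identify $f$. Since $\theta\sqrt\ell\asymp\min\{1,\sqrt{k\log n/m}\}$, the theorem follows.\qed

\end{document}
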